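\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Mon}{\mathfrak{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dig}{\mathsf{D}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{\textbf{A Short Proof of the Transfer Theorem for the\\
Bernard--Letac Construction with Prime Modulus}}
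\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernard--Letac sampler draws letters from an unknown biased source until the multinomial coefficient of the letter counts is divisible by a given modulus. For a prime modulus $p$ and a finite alphabet of $n\geq 2$ letters, Gravel (2026) proved that the first-passage path counts of this walk are computed modulo $p$ by a minimal automaton with $p+n+3$ states, whose kernels span a space of dimension $n+2$. We prove this transfer theorem, with its full transition table, by one short induction. The only ingredients are the first-step recurrence, Pascal's rule, and Kummer's divisibility criterion. The nearly linear cost of fair assignment follows. A separate section gives brief proofs of Gravel's main results on the expected number of draws.
\end{abstract}

\section{Introduction and Background}
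\label{sec:intro}

How can independent draws from an unknown distribution be turned into an exactly uniform choice among $m$ outcomes? Von Neumann~\cite{vonneumann} answered the question for a coin and $m=2$ by tossing in pairs until the two tosses differ. Hoeffding and Simons~\cite{hoeffding} found faster rules, one of which stops at the first even binomial coefficient. Bernard and Letac~\cite{bernardletac} treated every $m$ and every finite or countable alphabet. Their sampler follows the walk of letter counts and stops on entering the set $H_m$ of points whose multinomial coefficient is divisible by $m$.

Once the walk has stopped, an outcome must be assigned to it. Gravel~\cite{gravel} does this by ranking the observed path among the paths that first enter $H_m$ at the same point. The rank is a sum of first-passage path counts. His transfer theorem states that, for a prime modulus and a finite alphabet, a small automaton reads the residues of these counts from the digits of the two endpoints.

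The purpose of this paper is to give a simpler proof of that theorem (Section~\ref{sec:transfer}). It is the last of the four main theorems of~\cite{gravel} and has much the longest proof. For completeness, the other three are treated in Section~\ref{sec:complexity}, which is not needed for the transfer theorem.

\subsection*{Main results}

Let $\bfpi=(\pi_i)_{i\in I}$ be the distribution of the source on the alphabet $I$. It is always assumed non-degenerate, which means that every $\pi_i$ is less than $1$. Let $T$ be the number of draws made by the sampler with prime modulus $p$. For points $v,z$ of the lattice of letter counts, let $\varphi(v,z)$ be the number of monotone lattice paths from $v$ to $z$ whose last point, and no other point, lies in $H_p$.

The first theorem is the transfer theorem, Theorem~D of~\cite{gravel}.

\begin{mainthm}
\label{main:transfer}
Let $p$ be prime and let $I$ be finite with $n\geq2$ letters. The function $\varphi(v,z)\bmod p$ is computed from the base-$p$ digits of $(v,z)$, least significant first, by an explicit automaton with $p+n+3$ states. This automaton is minimal, and the functions computed from its states span an $\F_p$-space of dimension $n+2$. An exactly uniform outcome can be assigned to the stopped walk in $O(nT\log_pT)$ transitions, and in $O(T\log T)$ bit operations when $p=n=2$.
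\end{mainthm}

The detailed statements are Theorem~\ref{thm:transfer} and Corollary~\ref{cor:assignment}.

The second theorem collects Theorems~A--C of~\cite{gravel}, apart from a numerical example that we do not recompute. Write $\Ent(\bfpi)=-\sum_i\pi_i\log\pi_i$, and for real $p>1$ put
\[
 \psi(s)=\sum_{i\in I}\pi_i^{\,e^s},\qquad
 U_k=\sum_{i\in I}\pi_i^{\,p^k},\qquad
 \Ec(p)=p\prod_{k\geq1}\frac{1-U_k^{\,p}}{1-U_k}.
\]
Thus $U_1=e^{(1-p)R_p}$, where $R_p$ is the R\'enyi entropy of order $p$ of the source.

\begin{mainthm}
\label{main:entropy}
Let $I$ be finite or countable and let $\bfpi$ be non-degenerate.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For prime $p$ one has $E(T)=\Ec(p)<p/(1-U_1)$.
\item As $p\to1^+$, $\Ec(p)$ tends to
\[
 C(\bfpi)=\exp\int_0^\infty\frac{-\psi(s)\log\psi(s)}{1-\psi(s)}\,ds\in(1,\infty).
\]
On alphabets with at least five letters, $\Ent(\bfpi)$ does not determine $C(\bfpi)$. In particular, $C(\bfpi)$ is not in general $1/\Ent(\bfpi)$.
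\item Suppose that the draws up to a stopping time $\tau$ determine an outcome that is uniform on $m\geq2$ values for every non-degenerate source on $I$. Then $E(\tau)>\log m/\Ent(\bfpi)$.
\item If $\Ent(\bfpi)<\infty$, the efficiency $\eta(p)=\log p/(\Ec(p)\Ent(\bfpi))$ tends to $0$ at both ends of $(1,\infty)$ and attains a maximum in that interval.
\end{enumerate}
\end{mainthm}

\subsection*{Related work}

The only earlier proof of the transfer theorem known to us is the one in~\cite{gravel}. It first determines the transitions out of the initial state by analyzing paths. This takes lemmas on level crossings and rotations, two localization lemmas, a lemma on forced initial segments, a contraction bijection, and a case analysis over four ranges of terminal digits (Lemmas~4.7--4.12 and Proposition~4.13 there). The transitions out of the remaining states are then deduced by a short calculation (Lemma~4.14 there).

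The states and the transition table used below are Gravel's, and our induction step is a version of that last calculation. What is new is the observation that the deduction also runs backward: summing the transitions of the $n$ carry states by Pascal's rule returns those of the initial state. One direction moves the starting point by a lattice step and the other leaves it fixed. Together they form an induction, and the whole path analysis can be dropped. Checking a candidate automaton against a defining recurrence is a familiar method; see Shallit~\cite{shallit} for mechanized examples and~\cite{alloucheshallit} for background.

The ranking rule in Corollary~\ref{cor:assignment} is also from~\cite{gravel}. The product formula in Theorem~\ref{main:entropy}(a) is due to Bernard and Letac. Section~\ref{sec:complexity} keeps Gravel's elementary inequalities and his use of Wald's identity. It shortens the passage to the limit, and it derives the strictness in~(c) from the classical fact that a fair procedure cannot halt on constant input (see, for example,~\cite{dijkstra}). No result of~\cite{bernardletac} or~\cite{gravel} is assumed.

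\subsection*{Notation and background}

Let $\N=\{0,1,2,\dots\}$, and let $\Mon$ be the set of finitely supported vectors in $\N^I$, ordered componentwise. The unit vectors $\eps^j$ are the steps of a monotone path. The bracket $[Q]$ is $1$ if the statement $Q$ holds and $0$ otherwise. Put $\abs{x}=\sum_i x_i$ and $c(x)=\abs{x}!/\prod_i x_i!$, with $c(x)=0$ if $x$ has a negative coordinate. Pascal's rule then holds for all finitely supported integer vectors in the form
\begin{equation}
\label{eq:pascal}
 \sum_{j\in I}c(x-\eps^j)=[x\neq0]\,c(x).
\end{equation}

For a prime $p$, let $H_p=\{x\in\Mon: p\mid c(x)\}$ and $\Cc=\Mon\setminus H_p$. The draws $X_1,X_2,\dots$ define the walk $S_t=\eps^{X_1}+\dots+\eps^{X_t}$, and $T=\min\{t:S_t\in H_p\}$.

A \emph{digit column} is a vector of $\Mon$ with all coordinates less than $p$, and $\Dig$ is the set of digit columns. Every point of $\Mon$ is uniquely $pv+a$ with $v\in\Mon$ and $a\in\Dig$. Kummer's criterion~\cite{kummer} says that $p\nmid c(x)$ exactly when the coordinates of $x$ can be added in base $p$ without a carry. We use it in the form
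\begin{equation}
\label{eq:kummer}
 pv+a\in\Cc\iff v\in\Cc\ \text{ and }\ \abs{a}<p
 \qquad(v\in\Mon,\ a\in\Dig).
\end{equation}

\section{The Transfer Theorem for the First-Passage Kernel}
\label{sec:transfer}

In this section $p$ is prime and $I=\{0,\dots,n-1\}$ with $n\geq2$.

\subsection*{Statement of the transfer theorem}

A \emph{kernel} is a function $\Mon\times\Mon\to\F_p$. Its \emph{section} at the digit columns $a,b$ is the kernel $(\Sec_{a,b}K)(v,z)=K(pv+a,pz+b)$. The first-passage kernel is $\kappa=\varphi\bmod p$; it vanishes unless $v\leq z$ and $z\in H_p$. Following~\cite{gravel}, define the carry kernels
\[
 D^j(v,z)=[v\in\Cc]\,\kappa(v+\eps^j,z)\qquad(j\in I)
\]
and the diagonal kernels
\[
 \Delta_H(v,z)=[v=z\in H_p],\qquad
 \Delta_\Cc(v,z)=[v=z\in\Cc],\qquad
 \Delta=\Delta_H+\Delta_\Cc .
\]
A path either has length zero or begins with some step $\eps^j$, so
\begin{equation}
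\label{eq:first-step}
 \kappa=\Delta_H+\sum_{j\in I}D^j .
\end{equation}

\begin{theorem}
\label{thm:transfer}
The iterated sections of $\kappa$ form the set
\[
 \mathcal F=\{\kappa,\Delta_H,\Delta\}\cup\{D^j:j\in I\}\cup\{\lambda\Delta_\Cc:\lambda\in\F_p\},
\]
which has exactly $p+n+3$ members, each of the form $\Sec_{a,b}\kappa$. Its span has the basis $\{D^j:j\in I\}\cup\{\Delta_H,\Delta_\Cc\}$, in which any one $D^j$ may be replaced by $\kappa$.

The automaton with states $\mathcal F$, initial state $\kappa$, transitions $K\mapsto\Sec_{a,b}K$, and output $K(0,0)$ computes $\kappa(v,z)$ from the digit columns of $(v,z)$, least significant first. It is minimal, and the zero input $(a,b)=(0,0)$ fixes every state.
\end{theorem}

\subsection*{The section table}

The sections of the diagonal kernels are immediate from~\eqref{eq:kummer}:
\begin{equation}
\label{eq:diagonal}
\begin{gathered}
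 \Sec_{a,b}\Delta=[a=b]\,\Delta,\qquad
 \Sec_{a,b}\Delta_\Cc=[a=b]\,[\abs a<p]\,\Delta_\Cc,\\
 \Sec_{a,b}\Delta_H=[a=b]\bigl(\Delta_H+[\abs a\geq p]\,\Delta_\Cc\bigr).
\end{gathered}
\end{equation}
The next proposition gives the remaining sections.

\begin{proposition}
\label{prop:table}
For all $a,b\in\Dig$ and $j\in I$,
\begin{align}
 \Sec_{a,b}D^j&=[b=0]\,[a\in\N\eps^j]\,D^j+[\abs b=p]\,c(b-a-\eps^j)\,\Delta_\Cc,
 \label{eq:D}\\
 \Sec_{a,b}\kappa&=\Sec_{a,b}\Delta_H+[b=0]\sum_{i\in I}[a\in\N\eps^i]\,D^i
   +[\abs b=p]\,[a\neq b]\,c(b-a)\,\Delta_\Cc .
 \label{eq:kappa}
\end{align}
For $a=0$ the second identity reads
\begin{equation}
\label{eq:zero}
 \Sec_{0,b}\kappa=[b=0]\,\kappa .
\end{equation}
\end{proposition}

\begin{proof}
We first check that the right side of~\eqref{eq:kappa} is $[b=0]\,\kappa$ when $a=0$. Its first two terms add up to $[b=0]\,\kappa$ by~\eqref{eq:diagonal} and~\eqref{eq:first-step}. Its last term vanishes, because $\abs b=p$ implies $p\mid c(b)$ by~\eqref{eq:kummer}.

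Now fix $y=pz+b$. Say that~\eqref{eq:D} or~\eqref{eq:kappa} \emph{holds at} the point $x=pv+a$ if its two sides agree at $(v,z)$. The left sides are then $D^j(x,y)$ and $\kappa(x,y)$. If~\eqref{eq:D} holds at $x$ for every $j$, then~\eqref{eq:kappa} holds at $x$: sum over $j$, add $\Delta_H(x,y)$, and apply~\eqref{eq:first-step} on the left and~\eqref{eq:pascal} on the right.

Both sides of~\eqref{eq:D} vanish unless $v\leq z$, so~\eqref{eq:D} holds whenever $\abs x$ is large. By downward induction on $\abs x$, it is therefore enough to prove~\eqref{eq:D} at $x$ under the assumption that~\eqref{eq:kappa} holds at $x+\eps^j$.

If $x\in H_p$, the left side of~\eqref{eq:D} is zero. By~\eqref{eq:kummer}, either $v\in H_p$, and both kernels on the right vanish at $(v,z)$, or $\abs a\geq p$, and both coefficients vanish.

So let $x\in\Cc$. Then $v\in\Cc$ and $\abs a<p$, and the left side of~\eqref{eq:D} is $\kappa(x+\eps^j,y)$. Adding $\eps^j$ either produces a carry or does not.

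\emph{Carry: $a_j=p-1$.} Then $a=(p-1)\eps^j$ and $x+\eps^j=p(v+\eps^j)$. The assumption, in the form~\eqref{eq:zero}, gives
\[
 \kappa(x+\eps^j,y)=[b=0]\,\kappa(v+\eps^j,z)=[b=0]\,D^j(v,z).
\]
This is~\eqref{eq:D}, since the $j$th coordinate of $b-a-\eps^j$ is negative.

\emph{No carry: $a_j<p-1$.} Then $x+\eps^j=pv+a'$, where $a'=a+\eps^j\in\Dig$ and $\abs{a'}\leq p$. Apply~\eqref{eq:kappa} at this point. Since $a'_j>0$, the sum reduces to $[a\in\N\eps^j]\,D^j(v,z)$. Since $v\in\Cc$ and $\abs{a'}\leq p$, the first term is $[a'=b]\,[\abs b=p]\,\Delta_\Cc(v,z)$ by~\eqref{eq:diagonal}. As $c(0)=1$, this supplies the case $a'=b$ omitted from the last term. Hence
\[
 \kappa(x+\eps^j,y)=[b=0]\,[a\in\N\eps^j]\,D^j(v,z)+[\abs b=p]\,c(b-a')\,\Delta_\Cc(v,z),
\]
which is~\eqref{eq:D}.
\end{proof}

\begin{remark}[Meaning of the two terms]
Cut the lattice into the cells $pv+\Dig$. A path in $\Cc$ can leave a cell only along an axis through its corner, and it enters the next cell at the corner. The first term of~\eqref{eq:D} comes from paths that change cells, and the second from paths that stay in one cell. This picture suggests the formula, but the proof does not use it.
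\end{remark}

\subsection*{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
\emph{Closure.} At most one term on the right of~\eqref{eq:D} is nonzero. For $a\neq0$ the same is true of~\eqref{eq:kappa}, whose sum then has at most one nonzero summand. Together with~\eqref{eq:diagonal} and~\eqref{eq:zero}, this shows that $\mathcal F$ is closed under sections. The same formulas show that $\Sec_{0,0}$ fixes each member.

\emph{Reachability.} Put $e=\eps^0+(p-1)\eps^1\in H_p$. Since $c(\eps^0+(k-1)\eps^1)=k$, formula~\eqref{eq:kappa} gives
\[
 \Sec_{\eps^j,0}\,\kappa=D^j,\quad
 \Sec_{\eps^0,\eps^0}\,\kappa=\Delta_H,\quad
 \Sec_{e,e}\,\kappa=\Delta,\quad
 \Sec_{(p-k)\eps^1,e}\,\kappa=k\Delta_\Cc\quad(1\leq k\leq p).
\]

\emph{Independence.} Given $j$, choose $i\neq j$ and put $x=(p-1)\eps^i$, so that $x\in\Cc$ and $x+\eps^j\in H_p$. At $(x,x+\eps^j)$ the kernel $D^j$ equals $1$, while the other carry kernels and the diagonal kernels vanish. Moreover, $\Delta_H$ and $\Delta_\Cc$ are nonzero and have disjoint supports. These $n+2$ kernels are therefore linearly independent. By~\eqref{eq:first-step} they form a basis of the span of $\mathcal F$, and $\kappa$ can replace any one $D^j$. The $p+n+3$ listed members of $\mathcal F$ have different coordinates in this basis, so they are distinct.

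\emph{The automaton.} By the definition of a section, reading the digit columns of $(v,z)$ from the state $K$ leads to a state with output $K(v,z)$. In particular the automaton computes $\kappa$. In any automaton that computes $\kappa$ in this reading order, two input words leading to the same state give the same output after every continuation, and so define the same iterated section. Such an automaton thus has at least $\abs{\mathcal F}$ states.
\end{proof}

\subsection*{The binary case}

For $p=n=2$ there are seven states, and $e=(1,1)$. The diagonal states follow~\eqref{eq:diagonal}. The other transitions that do not lead to the zero kernel are listed below by their input $(a,b)$, for $j\in\{0,1\}$:
\begin{align*}
 \text{from }\kappa:&\quad (0,0)\mapsto\kappa,\ \ (\eps^j,0)\mapsto D^j,\ \ (\eps^j,\eps^j)\mapsto\Delta_H,\ \ (\eps^j,e)\mapsto\Delta_\Cc,\ \ (e,e)\mapsto\Delta;\\
 \text{from }D^j:&\quad (0,0),\,(\eps^j,0)\mapsto D^j,\ \ (0,e),\,(\eps^{1-j},e)\mapsto\Delta_\Cc .
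\end{align*}
The states with output $1$ are $\Delta_\Cc$ and $\Delta$. This is the seven-state table of~\cite{gravel}.

\subsection*{Algorithmic consequences}

The following corollary completes the proof of Theorem~\ref{main:transfer}.

\begin{corollary}
\label{cor:assignment}
For every non-degenerate $\bfpi$, the time $T$ is almost surely finite and
\[
 J=\sum_{t=1}^{T}\ \sum_{j<X_t}\kappa(S_{t-1}+\eps^j,S_T)
\]
is uniform on $\F_p$. It is computed in $O(nT\log_pT)$ transitions, and in $O(T\log T)$ bit operations when $p=n=2$.
\end{corollary}

\begin{proof}
If $p\mid t$ and $S_t\in\Cc$, then the lowest digit column of $S_t$ has a sum that is divisible by $p$ and less than $p$, so this column is zero. By~\eqref{eq:kummer}, the next $p$ draws lead into $H_p$ unless they are all equal. Hence $P(T>kp)\leq(\sum_i\pi_i^p)^k\to0$.

The walk can stop at $z$ along $\varphi(0,z)$ paths, each of probability $\prod_i\pi_i^{z_i}$. Iterating~\eqref{eq:zero} shows that $\kappa(0,z)$ is a multiple of $\kappa(0,0)=0$, so $p\mid\varphi(0,z)$. The lexicographic ranks $0,\dots,\varphi(0,z)-1$ of these paths therefore meet all residue classes modulo $p$ equally often. Sorting the earlier paths by the step at which they first differ from the observed one shows that $J$ is the residue of the observed rank. Thus $J$ is uniform.

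The sum has at most $(n-1)T$ terms. All coordinates involved are at most $T$, so each term needs at most $\lfloor\log_pT\rfloor+1$ transitions. For $p=n=2$, a transition takes $O(1)$ bit operations and forming an argument takes $O(\log T)$.
\end{proof}

For comparison, running the recurrence~\eqref{eq:first-step} directly in the binary case fills a box of up to $(T/2+1)^2$ points, at a cost of $O(T^2)$.

\section{Complexity and Entropy}
\label{sec:complexity}

This section proves Theorem~\ref{main:entropy}, so $I$ may be countable. For $p>1$ and $0<u<1$ put
\[
 g_p(u)=\frac{1-u^p}{1-u}=1+\frac{u(1-u^{p-1})}{1-u},\qquad
 f(u)=\frac{-u\log u}{1-u}.
\]
With $u=e^{-2t}$ one has $f(u)=\sqrt u\;t/\sinh t$, so $f$ is strictly increasing and $f(u)\leq\sqrt u$. Let $M=\max_i\pi_i<1$. The inequalities $\log(1+x)\leq x$ and $1-u^{p-1}\leq-(p-1)\log u$, and the bound $\pi_i\leq M$, give
\begin{equation}
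\label{eq:bounds}
 0<\log g_p(u)\leq(p-1)\sqrt u,\qquad \psi(s)\leq M^{e^s-1}\quad(s\geq0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main:entropy}]
(a) Call a word \emph{alive} if the count vectors of all its prefixes lie in $\Cc$. By the first step in the proof of Corollary~\ref{cor:assignment}, which does not use the finiteness of $I$, an alive word of length $pt+r$ with $0\leq r<p$ consists of constant blocks $i_1^p\cdots i_t^p$ followed by $r$ letters. By~\eqref{eq:kummer}, a word of this form is alive exactly when $i_1\cdots i_t$ is. Give the letter $i$ the weight $\pi_i^{p^k}$, and let $w_k(t)$ be the total weight of the alive words of length $t$. Then $w_k(pt+r)=U_k^{\,r}\,w_{k+1}(t)$. Hence
\[
 P(T>t)=w_0(t)=\prod_{k\geq0}U_k^{\,t_k},
\]
where the $t_k$ are the base-$p$ digits of $t$. Summing over $t$ and using $U_0=1$ gives $E(T)=\Ec(p)$. Finally, $g_p$ is strictly increasing and $U_k<U_1^{\,p^{k-1}}$ for $k\geq2$, so
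\[
 \Ec(p)<p\prod_{k\geq1}g_p\bigl(U_1^{\,p^{k-1}}\bigr)=\frac{p}{1-U_1}.
\]

(b) Let $s_p$ be $s$ rounded up to a multiple of $\log p$. Since $U_k=\psi(k\log p)$,
\[
 \log\Ec(p)=\log p+\int_0^\infty\frac{\log g_p(\psi(s_p))}{\log p}\,ds .
\]
As $p\to1^+$, the ratio $\log g_p(u)/\log p$ tends to $f(u)$ locally uniformly on $(0,1)$. The integrand therefore tends to $f(\psi(s))>0$ for each $s>0$. For $p\leq2$ it is at most $2M^{(e^s-1)/2}$ by~\eqref{eq:bounds}. Dominated convergence gives the limit and shows that $1<C(\bfpi)<\infty$.

For a finitely supported source and $s>0$, Jensen's inequality gives $\psi(s)\geq e^{-(e^s-1)\Ent(\bfpi)}$, with equality exactly when $\bfpi$ is uniform on its support. The sources $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ both have entropy $\log4$. Since $f$ is strictly increasing, the second has the strictly larger constant.

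(c) The procedure cannot stop on a constant word $i^t$ with $t\geq0$, since a source nearly concentrated at $i$ would then give one outcome a probability above $1/m$. Thus $\tau\geq1$, and $P(\tau>t)>0$ for every $t$. We may assume that $E(\tau)$ and $\Ent(\bfpi)$ are finite. The stopped word $W$ then takes infinitely many values with positive probability, so it determines the outcome $J$ but is not determined by it. Wald's identity gives
\[
 \log m=\Ent(J)<\Ent(W)=E\Bigl(-\sum_{t\leq\tau}\log\pi_{X_t}\Bigr)=E(\tau)\,\Ent(\bfpi).
\]

(d) By~\eqref{eq:bounds}, the series $\sum_k\log g_p(U_k)$ converges locally uniformly in $p>1$, so $\eta$ is continuous and positive. Since $\Ec(p)\geq p$, we have $\eta(p)\leq\log p/(p\,\Ent(\bfpi))$. This bound tends to $0$ at both ends of $(1,\infty)$, and hence $\eta$ attains a maximum.
\end{proof}

\section{Open Problems and Future Directions}
\label{sec:open}

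Problem~P1 of~\cite{gravel} asks whether the first-passage kernel for a prime-power modulus is also computed by a finite automaton. We do not settle it. The recurrence~\eqref{eq:first-step} holds for every modulus, but the splitting~\eqref{eq:kummer} into separate conditions on $v$ and $a$ does not. For example, $(1,1)$ and $(2,2)$ lie outside $H_4$, while $(3,3)$ lies in it. An induction of the present kind would need additional states that record the carries already seen.

\end{document}
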